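# Recovering Interactions from Marginal Correlations in Sparse Quadratic Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Shanmugam, Kocaoglu, Dimakis and Sanghavi showed that correlating the target with one variable at a time reveals the relevant variables of a sparse quadratic logistic model. We ask whether the same numbers reveal *which variables interact*. For binary variables and a single value of the scaling parameter, they do not: every interaction graph fits. With several scales there is a sharp threshold. Suppose the model has $r$ relevant variables, each with a linear term, and $m$ interactions. For generic coefficients and scales, the correlations and base rates at $K$ scales determine the whole polynomial when $m<(K-1)(r+1)$. They leave finitely many candidates at equality, and a continuum above it. No interaction graph and no choice of biases is exceptional. In particular, two scales determine any $r$ interactions. The proof combines matroid intersection with the Ax–Schanuel theorem. We also give finite-sample guarantees, an efficient decoder for multi-valued variables, and an exponential sample lower bound for dense graphs.

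## 1 Introduction

Let $X_1,\dots,X_p\in\{\pm1\}$ be independent, with means $\mu_i\in(-1,1)$. We study the **quadratic logistic model** of Shanmugam, Kocaoglu, Dimakis and Sanghavi [1]:

$$
\Pr(Y=1\mid X=x)=\sigma(\gamma f(x)),\qquad
f(x)=c+\sum_{i\in S}\alpha_ix_i+\sum_{\{i,j\}\in Q}\beta_{ij}x_ix_j. \tag{1}
$$

Here $\sigma(u)=e^u/(1+e^u)$, and $\gamma>0$ is the *scale*. The set $S$ of relevant variables is the *weak support*, and $Q$ is a graph on $S$. We write $r=|S|$, $m=|Q|$, and $N=r+1+m$ for the number of coefficients. Throughout, every relevant variable carries a linear term, as in the usual hierarchical model.

The method of [1] has two stages. The first computes the correlations $\mathbb E[Y(X_i-\mu_i)]$, which identify $S$ for all but finitely many $\gamma\in[0,1]$ under a unique sign property. The second returns to the data and fits all pairs in $S$.

Suppose the second stage is unavailable. For instance, several populations share the polynomial $f$ but differ in noise level, and each publishes only the $2\times2$ table of every feature against the target. No table involves two features. We show that the interactions can still be recovered, and we determine how many populations are needed.

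### 1.1 Our Contributions

**Analysis:** Our main result, Theorem 5.1, says that the first scale pays for the linear terms and each further scale pays for $r+1$ interactions. Below this count, a generic $f$ is the unique sparsest polynomial consistent with the marginals. The competing polynomials may have any degree and may use any of the $p$ variables. Thus two scales suffice for forests, $\lceil\Delta/2\rceil+1$ for graphs of maximum degree $\Delta$, and $\lfloor r/2\rfloor+1$ for the complete graph. With a linear link, additional scales give nothing.

**Algorithms:** For binary variables, a sparsest-fit decoder recovers a fixed generic model from $O(\log p)$ samples per scale. Its search is exhaustive, and its constant depends on the model. For variables with sufficiently many values, the extra values can replace the extra scales. There we give an explicit decoder which, at one small scale, recovers bounded-degree graphs with separated weights in polynomial time and from polynomially many samples.

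**Lower bound:** For binary variables and scales at most one, a learner that sees one feature per example can need $\exp(\Omega(m/r))$ examples, however many scales it uses.

### 1.2 Related Work

Methods that find the interactions in (1) use joint statistics of at least two features. These include the second stage of [1], the sub-quadratic hard thresholding method of Yang, Shen and Sanghavi [2], and the method of Xu et al. [3] for acyclic graphs. Jayakumar et al. [4] study which orders of statistics suffice to learn Ising models efficiently.

Our statistics are the degree-one *Chow parameters* of $\sigma(\gamma f)$. Chow [5] showed that these determine a linear threshold function, and efficient reconstruction is given in [6, 7]. Bruck [8] extended Chow's theorem to degree $k$, and Diakonikolas and Kane [9] made the extension robust. Both extensions use all Chow parameters of degree at most $k$. Accordingly, they observe $k$ features per example in the restricted-focus-of-attention model [10]. We use degree one only, whatever the degree of $f$.

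The closest general identifiability theorem is due to Sontag [11]. In an analytic family with $N$ parameters, $N+1$ generic experiments separate a given parameter from every parameter that some experiment separates it from. Treating a scale as an experiment gives $N+1$ scales, once identifiability from all scales is known. We obtain $\lfloor N/(r+1)\rfloor+1$. This requires showing that none of the $r+1$ numbers supplied by a scale is wasted, and that a single surplus equation removes all distant solutions. The analogous questions for tensor decompositions have exceptional cases [12].

Our rank computation is in the spirit of the tropical degenerations of Draisma [13] and of Montúfar and Morton [14]. The use of Ax's theorem [15] together with transcendental multipliers appears in Bays, Kirby and Wilkie [16].

## 2 Problem Statement

The *marginals* of $f$ at scale $\gamma$ are the $p+1$ numbers

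$$
\rho_0(\gamma)=\mathbb E[Y],\qquad \rho_i(\gamma)=\mathbb E[Y(X_i-\mu_i)]\quad(1\le i\le p).
$$

They are equivalent to the joint laws of the pairs $(X_i,Y)$. We assume that the scales and the law of $X$ are known, while $S$, $Q$ and the coefficients are not.

**Problem 1.** *Do the marginals at scales $\gamma_1,\dots,\gamma_K$ determine $f$? If so, how large must $K$ be?*

Since $\rho_i=0$ for $i\in[p]\setminus S$, each scale supplies at most $r+1$ informative numbers. Some genericity is unavoidable. For example, take equal biases and equal linear coefficients on four variables. Then the interaction parts $x_1x_2+x_3x_4$ and $x_1x_3+x_2x_4$ give the same marginals at every scale.

## 3 Simple Example: One scale hides the graph and a second exposes it

**Proposition 3.1.** *Fix $f$ and $\gamma$. For every polynomial $q$ in the variables of $S$, there is a unique affine function $\ell$ of these variables such that $\ell+q$ has the marginals of $f$ at scale $\gamma$.*

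*Proof.* This is the classical existence argument for logistic regression with an offset. Consider

$$
\ell\mapsto\mathbb E\big[\log(1+e^{\gamma(\ell+q)})-\gamma\,\sigma(\gamma f)\,(\ell+q)\big].
$$

This function is strictly convex. It is coercive because $\log(1+e^u)-su\ge\min(s,1-s)|u|$. Its gradient vanishes exactly when the marginals agree. ∎

Now take fair coins and $f=\ell+\beta x_1x_2$, where $\ell=c+\sum_{i\le r}\alpha_ix_i$, $r\ge5$, and all coefficients are non-zero. For small $\gamma$ and $i\ge1$,

$$
\rho_i(\gamma)=\frac{\gamma}{4}\alpha_i-\frac{\gamma^3}{48}\mathbb E[f^3X_i]+O(\gamma^5).
$$

The first-order terms, including that of $\rho_0$, give $\ell$. The third-order terms then give

$$
\frac{\mathbb E[(f^3-\ell^3)X_i]}{\alpha_i}=
\begin{cases}
3\beta^2+6\beta c\,\alpha_2/\alpha_1,& i=1,\\
3\beta^2+6\beta c\,\alpha_1/\alpha_2,& i=2,\\
3\beta^2,& 3\le i\le r.
\end{cases}
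$$

The interacting variables are the two outliers in this list. Two small scales separate the first-order terms from the third-order terms, and so locate the pair.

### 3.1 Key Idea behind our results: Why is no equation wasted?

The marginals at scale $\gamma_k$ are rational functions of the exponentials of the coefficients of $\gamma_kf$. If the scales are linearly independent over $\mathbb Q$, these exponentials satisfy no algebraic relation. For the purpose of computing a generic rank, we may therefore give each population its own polynomial.

We then saturate the sigmoid until the derivative of each population's marginals reads a perturbation of $f$ at $r+1$ chosen points of the cube. Matroid intersection shows that the points can be chosen so that together they determine the perturbation. This gives local uniqueness.

For global uniqueness, suppose a second solution exists on an open set of polynomials. One surplus equation then gives more algebraic relations among exponentials than Ax's theorem allows, unless the second solution is an affine function of the first. An affine dependence must be the identity, because distinct sigmoid units are linearly independent.

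## 4 Algorithms

Both algorithms read the data only through averages involving $Y$ and at most one feature.

### 4.1 A Sparsest-Fit Decoder for Binary Variables

> **Algorithm 1.** *Input:* empirical marginals $\hat\rho_i(\gamma_k)$, a tolerance $\tau$, and a coefficient bound $b$.
>
> 1. Set $\hat S=\{i\ge1:\max_k|\hat\rho_i(\gamma_k)|>\tau\}$ and $\eta=\tau/(2^{|\hat S|}\max_k\gamma_k)$.
> 2. Consider the multilinear polynomials in the variables of $\hat S$ that have coefficients in $\eta\mathbb Z\cap[-b,b]$ and whose marginals are all within $2\tau$ of the input.
> 3. Output one with the fewest monomials.

The first step is the correlation test of [1]. With $n$ samples per scale, forming the input takes time $O(Knp)$. The cost of the search depends only on $|\hat S|$, $b$, $\tau$ and the scales.

### 4.2 An Explicit Decoder for Variables with Finite Support

For non-binary variables, [1] proposes correlating $Y$ with a random hash of $X_i$. We use orthogonal polynomials in place of hashes.

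In this subsection, $Q$ has maximum degree at most $\Delta\ge1$, and the $X_i$ are i.i.d. with a known symmetric law on a finite subset of $[-1,1]$. We assume that this law has at least $2\Delta+2$ support points and non-zero cumulants $\kappa_2,\kappa_4,\dots,\kappa_{2\Delta}$. The uniform law on an equally spaced grid of that size qualifies, since its even cumulants are non-zero multiples of Bernoulli numbers.

For $0\le j\le\Delta$, let $h_j$ be the polynomial of degree $2j+1$ with $\mathbb E[h_j(X_1)X_1^l]=0$ for $l\le2j$ and $\mathbb E[h_j(X_1)X_1^{2j+1}]=1$. The partial fraction expansion of $\tanh$ gives, for $|u|<\pi$,

$$
\sigma(u)=\tfrac12+\sum_{j\ge0}a_ju^{2j+1},\qquad
a_j=2(-1)^j\!\!\sum_{k=1,3,5,\dots}\!\!(k\pi)^{-2j-2}. \tag{2}
$$

In particular $0<|a_j|\le\pi^{-2j}/4$.

Put $Z_i=\sum_{k:\{i,k\}\in Q}\beta_{ik}X_k$ and $M_{ij}=\mathbb E(\alpha_i+Z_i)^{2j+1}$, with $\alpha_i=0$ for $i\notin S$. For $i\in S$, symmetry and independence give

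$$
M_{i0}=\alpha_i,\qquad
\frac{M_{ij}}{\alpha_i}=\sum_{l=0}^j\binom{2j+1}{2l}\alpha_i^{2j-2l}\,\mathbb EZ_i^{2l},\qquad
\kappa_{2j}(Z_i)=\kappa_{2j}\sum_k\beta_{ik}^{2j}. \tag{3}
$$

So the $M_{ij}$ determine the even moments of $Z_i$, and these determine the power sums of the $\beta_{ik}^2$. Newton's identities then give

$$
P_i(z)=z^{\Delta-\deg i}\prod_{k:\{i,k\}\in Q}(z-\beta_{ik}^2).
$$

> **Algorithm 2.** *Input:* the empirical means of $Yh_j(X_i)$ at one scale $\gamma$, and a separation parameter $\varepsilon$.
>
> 1. Divide each mean by $a_j\gamma^{2j+1}$ to get $\hat M_{ij}$. Set $\hat S=\{i:|\hat M_{i0}|>\varepsilon/2\}$.
> 2. For $i\in\hat S$, compute $\hat P_i$ from the $\hat M_{ij}$ using (3), and find its roots to accuracy $\varepsilon^2/16$.
> 3. Join $i\ne k$ if $\hat P_i$ and $\hat P_k$ have computed roots $z,z'$ with $|z|>\varepsilon^2/2$ and $|z-z'|\le\varepsilon^2/4$.

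## 5 Analysis of Marginal Correlations - Boolean Case

Fix $S$ and $Q$, and let $\mathcal F\cong\mathbb R^N$ be the space of polynomials of the form (1). The constant counts as a monomial.

**Theorem 5.1.** *Let $\gamma_1,\dots,\gamma_K>0$ be algebraically independent over $\mathbb Q$. For Lebesgue-almost every $f\in\mathcal F$, the following hold.*

1. *If $m<(K-1)(r+1)$, then no other multilinear polynomial in $x_1,\dots,x_p$ with at most $N$ monomials has the marginals of $f$ at these $K$ scales.*
2. *If $m=(K-1)(r+1)$, then only finitely many such polynomials do.*
3. *If $m>(K-1)(r+1)$, then a continuum of polynomials in $\mathcal F$ do.*

*In the third case there is also a non-empty open set of $f\in\mathcal F$ whose marginals are reproduced by a polynomial with strictly fewer interactions.*

The proof is in Appendix A.1 and follows the outline of Section 3.1. Algebraic independence is a device of the proof, and the conclusion holds much more widely.

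**Corollary 5.2.** *If $m<(K-1)(r+1)$, the first conclusion holds for all scale vectors outside a nowhere dense null set. If $m\le r$, it holds with two scales for all but finitely many ratios $\gamma_2/\gamma_1$.*

**Note:** The proof never uses the degree of $f$. The theorem holds when $Q$ is any collection of $m$ monomials of degree at least two in the variables of $S$. Parts 1 and 2 also hold for any law of $X$ with full support on $\{\pm1\}^p$. In particular, fair coins are allowed.

**Remark:** The linear terms are needed for the count. Suppose $x_1,x_2$ occur only in a term $\beta x_1x_2$. Then $(\rho_1,\rho_2)$ is a multiple of the fixed vector $(\mu_2(1-\mu_1^2),\mu_1(1-\mu_2^2))$ at every scale, so one equation per scale is lost.

## 6 Learning the Interactions: Finite Sample Complexity Results

The results of this section are proved in Appendices A.2 to A.4. We begin with the Boolean decoder.

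**Theorem 6.1.** *Assume the hypotheses of Theorem 5.1 and $m<(K-1)(r+1)$. For almost every $f\in\mathcal F$ with coefficients in $[-b,b]$, there are constants $\tau_0,C>0$, independent of $p$, with the following property. Given $n$ samples per scale, suppose that*

$$
\tau:=\sqrt{2\log(2K(p+1)/\delta)/n}\le\tau_0 .
$$

*Then, with probability at least $1-\delta$, Algorithm 1 returns exactly the monomials of $f$, and each coefficient has error at most $C\tau$.*

The constants come from a compactness argument, and we do not bound them in terms of $r$. For multi-valued variables we have an explicit bound.

**Theorem 6.2.** *In the setting of Section 4.2, let all coefficients have absolute value at most $1$. Suppose that $|\alpha_i|\ge\varepsilon$ for $i\in S$, that $|\beta_e|\ge\varepsilon$ for $e\in Q$, and that $\big||\beta_e|-|\beta_{e'}|\big|\ge\varepsilon$ for distinct $e,e'\in Q$. There are constants $c_0,C>0$, depending only on $\Delta$ and the feature law, such that if*

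$$
\gamma\le c_0(\varepsilon/N)^{\Delta+2}\qquad\text{and}\qquad n\ge C(\gamma\varepsilon)^{-(4\Delta+2)}\log(2p/\delta),
$$

*then Algorithm 2 returns $S$ and $Q$ with probability at least $1-\delta$.*

At the largest permitted scale this is $(N/\varepsilon)^{O(\Delta^2)}\log(2p/\delta)$ samples. For fixed $\Delta$ and feature law, the running time is $O(np)+\mathrm{poly}(r,\log(1/\varepsilon))$.

Finally, for binary variables, dense graphs are expensive to learn from marginals.

**Theorem 6.3.** *Let $Q$ be a graph with $m\ge1$ edges on $S$, and put $q=\lfloor(m-1)/(r+1)\rfloor$. Let $\ell$ be an affine function of the variables of $S$ with $|\ell|\le1/2$ on the cube. There are polynomials $f,f'$ with affine part $\ell$ and bounded by $1$, such that:*

1. *their interaction sets are disjoint subsets of $Q$, and some interaction coefficient is at least $1/(2m)$;*
2. *for every $i$ and every $\gamma\in(0,1]$, the two laws of $(X_i,Y)$ are within total variation distance $2\pi^{-2q}$.*

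*Hence a learner that adaptively chooses a scale in $(0,1]$ and one feature for each example needs $\Omega(\pi^{2q})$ examples to distinguish $f$ from $f'$ with constant advantage.*

## 7 Conclusion

The correlations used in [1] to find the relevant variables also determine their interactions, once they are measured at enough scales. For generic hierarchical models on binary variables, the threshold is given by counting equations, whatever the interaction graph. We have not settled uniqueness at exact equality, or the case of unknown scales. It also remains open whether bounded-degree graphs on binary variables can be decoded from marginals in polynomial time.

## A Appendix

### A.1 Proof of Theorem 5.1

We use four published results.

**Matroid intersection [17].** For two matroids on a finite set $E$, with rank functions $r_1$ and $r_2$, the largest common independent set has size $\min_{U\subseteq E}\,[r_1(U)+r_2(E\setminus U)]$.

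**Ax's theorem [15, Theorem 3], for analytic functions.** Let $y_1,\dots,y_e$ be real analytic on a connected open subset of $\mathbb R^N$, and linearly independent over $\mathbb Q$ modulo constants. Then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_e,e^{y_1},\dots,e^{y_e})\ge e+\operatorname{rank}(\partial y_j/\partial\theta_a),
$$

where the rank is the generic rank of the Jacobian.

**Independence of sigmoids [18].** Let $\lambda_1,\dots,\lambda_n$ be non-constant affine functions on $\mathbb R^N$, no two of which are equal up to sign. Then $1,\tanh\lambda_1,\dots,\tanh\lambda_n$ are linearly independent.

**O-minimality [19, 20].** Call a set *definable* if it is first-order definable, with real parameters, in the real field with exponentiation and restricted analytic functions. Every definable set is a finite union of analytic cells. Hence a definable set either has non-empty interior or is null and nowhere dense. Discrete definable sets are finite, and so are null definable subsets of $\mathbb R$. A definable family of non-empty sets has a definable choice function. A definable map on a non-empty open set is analytic on some ball in that set.

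**Notation.** Put $d=r+1$ and $\Omega=\{\pm1\}^S$, and let $P>0$ be the law of $X_S$. For $x\in\Omega$, let $t(x)=(1,x)\in\mathbb R^d$. Let $\phi(x)\in\{\pm1\}^N$ list the monomials of $\mathcal F$, beginning with $t(x)$. We identify a polynomial $\theta\in\mathcal F$ with its coefficient vector, so that $\theta(x)=\theta\cdot\phi(x)$.

For any function $g$ on $\{\pm1\}^p$, put

$$
R(g)=\mathbb E[\sigma(g(X))\,t(X_S)]\in\mathbb R^d,\qquad \Phi(g)=(R(\gamma_1g),\dots,R(\gamma_Kg)).
$$

Polynomials with the same marginals have the same value of $\Phi$. Within $\mathcal F$ the converse also holds, by independence of the features. The derivative of $R$ on $\mathcal F$ is the $d\times N$ matrix

$$
D(g)=\sum_{x\in\Omega}P(x)\,\sigma'(g(x))\,t(x)\phi(x)^{\mathsf T}.
$$

The derivative of $\Phi$ on $\mathcal F$ is the $Kd\times N$ matrix $J(\theta)$ with blocks $\gamma_kD(\gamma_k\theta)$. The three cases of the theorem are $N<Kd$, $N=Kd$ and $N>Kd$.

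**Lemma A.1.** *If $N\le Kd$, there are disjoint sets $I_1,\dots,I_K\subseteq\Omega$, each affinely independent, such that $\{\phi(x):x\in\bigcup_kI_k\}$ is a basis of $\mathbb R^N$.*

*Proof.* Orthogonality of monomials gives $\sum_{x\in\Omega}\phi(x)\phi(x)^{\mathsf T}=2^r\mathrm{Id}$. For $A\subseteq\Omega$, the partial sum over $A$ therefore has operator norm at most $2^r$ and trace $N|A|$. The same argument applies to $t$. Hence

$$
\operatorname{rank}\phi(A)\ge N|A|/2^r,\qquad \operatorname{rank}t(A)\ge d|A|/2^r. \tag{4}
$$

On $E=[K]\times\Omega$, consider the two linear matroids in which $(k,x)$ is represented by $\mathbf e_k\otimes t(x)$ and by $\phi(x)$ respectively. Let $U\subseteq E$ have density $u$. Summing (4) over the $K$ slices gives $r_1(U)\ge Kdu$. Some slice of $E\setminus U$ has density at least $1-u$, so $r_2(E\setminus U)\ge N(1-u)$. The sum of the two ranks is at least $N$. So there is a common independent set of size $N$, and its slices are the sets $I_k$. ∎

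**Lemma A.2.** *Let $B\subseteq\Omega$ consist of $d$ affinely independent points. Some limit $D_B$ of matrices $D(g)$, $g\in\mathcal F$, has the property that $D_Bv=0$ if and only if $v$ vanishes on $B$.*

*Proof.* Let $W=\operatorname{span}\phi(B)$. Choose $g\in W^\perp$ with $g(x)\ne0$ whenever $\phi(x)\notin W$. This excludes only finitely many proper subspaces of $W^\perp$. As $n\to\infty$,

$$
D(ng)\to D_B:=\frac14\sum_{x:\,\phi(x)\in W}P(x)\,t(x)\phi(x)^{\mathsf T}.
$$

The rows of $D_B$ lie in $W$, which has dimension $d$. The first $d$ columns form the matrix $\frac14\sum P(x)t(x)t(x)^{\mathsf T}$. This matrix is positive definite, because the sum includes $B$. So the row space of $D_B$ is exactly $W$. ∎

**Lemma A.3.**

1. *If $N\le Kd$, then $J(\theta)$ is injective for almost every $\theta$.*
2. *If $N<Kd$ and $h\in\mathcal F\setminus\{0\}$, then for almost every $\theta$ the vector $(D(\gamma_1\theta)h,0,\dots,0)$ lies outside the range of $J(\theta)$.*

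*Proof.* Both claims follow if a certain matrix has full column rank. For the first it is $J(\theta)$. For the second it is $J(\theta)$ with the displayed vector appended.

Replace the arguments $\gamma_k\theta$ of $D$ by independent variables $g_k\in\mathcal F$. Every minor is then a rational function of the $KN$ quantities $u_{ka}=e^{g_{ka}}$, with a positive denominator. Substitute $g_k=\gamma_k\theta$. The monomial $\prod u_{ka}^{n_{ka}}$ becomes $\exp\big(\sum_a\theta_a\sum_kn_{ka}\gamma_k\big)$. Distinct monomials become distinct exponentials, because the $\gamma_k$ are linearly independent over $\mathbb Q$. So a minor that is not identically zero in $(g_1,\dots,g_K)$ becomes a non-zero analytic function of $\theta$, and vanishes only on a null set.

Full column rank is an open condition. It is therefore enough to verify it with $D(g_k)$ replaced by $D_{B_k}$, for affine bases $B_1,\dots,B_K$ of our choice.

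For the first claim, extend each $I_k$ from Lemma A.1 to an affine basis $B_k\subseteq\Omega$. A vector in the kernel vanishes on $\bigcup_kI_k$, so it is zero.

For the second claim, $N<Kd$ implies that some $I_j$ has fewer than $d$ points. The vectors $t(x)$, $x\in\bigcup_kI_k$, span $\mathbb R^d$. Hence some other $I_k$ contains a point $x_0$ outside the affine hull of $I_j$. Relabel the sets so that $x_0\in I_1$ and $j=2$.

Multiplying all points coordinatewise by one sign vector changes $t$ and $\phi$ by diagonal sign matrices, and so preserves all these properties. As $h$ is not identically zero on $\Omega$, we may thus assume $h(x_0)\ne0$.

Choose affine bases $B_k\supseteq I_k$ with $x_0\in B_2$. Let $(v,\lambda)$ be in the kernel of the augmented matrix. Then $\gamma_1v+\lambda h$ vanishes on $B_1$, and $v$ vanishes on $B_k$ for $k\ge2$. Evaluating at $x_0\in B_1\cap B_2$ gives $\lambda=0$. Then $v$ vanishes on $\bigcup_kI_k$, so $v=0$. ∎

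In the next two lemmas, $\mathcal F'$ is the span of an arbitrary set of at most $N$ multilinear monomials in $x_1,\dots,x_p$.

**Lemma A.4.** *Let $N<Kd$. Let $\mathcal U\subseteq\mathcal F$ be an open ball, and let $\psi:\mathcal U\to\mathcal F'$ be analytic with $\Phi(\psi(\theta))=\Phi(\theta)$. Then $\psi$ is affine.*

*Proof.* By Lemma A.3 and the chain rule, the derivative of $\psi$ is injective almost everywhere. So $\dim\mathcal F'=N$, and the image of $\psi$ has non-empty interior.

Put $\xi(\theta)=(\theta,\psi(\theta))\in\mathbb R^{2N}$ and fix $\theta_0\in\mathcal U$. Let $V$ be the linear span of the differences $\xi(\theta)-\xi(\theta_0)$. It projects onto both $\mathcal F$ and $\mathcal F'$. Therefore

$$
V_0=\{h\in\mathcal F:(h,0)\in V\}\quad\text{has dimension}\quad\dim V-N. \tag{5}
$$

It suffices to show that $V_0=0$. Indeed, $V$ then has dimension $N$ and projects onto $\mathcal F$, so it is the graph of a linear map.

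*Step 1: a lower bound on transcendence degree.* Define $\Gamma\xi=(\gamma_1\xi,\dots,\gamma_K\xi)\in\mathbb R^{2NK}$. Let $H$ be the smallest subspace that contains $\Gamma V$ and is defined by linear equations with rational coefficients. Choose a basis $n_1,\dots,n_e$ of $H$ consisting of integer vectors, and write

$$
\Gamma\xi(\theta)=\Gamma\xi(\theta_0)+\sum_{j=1}^ey_j(\theta)\,n_j .
$$

The functions $y_j$ are analytic and vanish at $\theta_0$. They are linearly independent over $\mathbb Q$ modulo constants, since a relation would contradict the minimality of $H$. Their Jacobian has rank $N$, since $\theta$ is an affine function of $y$. They are linear functionals of $\xi(\theta)-\xi(\theta_0)\in V$, so they generate a field of transcendence degree at most $\dim V$. With $z_j=e^{y_j}$, Ax's theorem and (5) give

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(z_1,\dots,z_e)\ge e+N-\dim V=e-\dim V_0. \tag{6}
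$$

*Step 2: the equations bound it from above.* Define $\Psi:(\mathcal F\times\mathcal F')^K\to\mathbb R^{Kd}$ by

$$
\Psi\big((g_k,g_k')_{k\le K}\big)=\big(R(g_k)-R(g_k')\big)_{k\le K}.
$$

The $n_j$ are integer vectors and monomials take the values $\pm1$. Hence

$$
\Psi\Big(\Gamma\xi(\theta_0)+\sum_j\eta_jn_j\Big)=G(e^{\eta_1},\dots,e^{\eta_e})
$$

for a rational map $G$ with real coefficients, whose denominators are positive on the positive orthant.

By hypothesis $G(z(\theta))\equiv0$. Differentiating gives linear relations $\sum_j\partial_jG(z)\,dz_j=0$ in the space of Kähler differentials of $\mathbb R(z)$ over $\mathbb R$. That space is spanned by the $dz_j$, and its dimension is the transcendence degree. Consequently, for every $\theta\in\mathcal U$, the transcendence degree is at most $e$ minus the rank of the Jacobian of $G$ at $z(\theta)$. That rank equals the rank of $d\Psi$ at $\Gamma\xi(\theta)$, restricted to $H$. Comparing with (6),

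$$
\dim d\Psi_{\Gamma\xi(\theta)}(H)\le\dim V_0\qquad\text{for all }\theta\in\mathcal U. \tag{7}
$$

*Step 3: one direction too many.* For $h\in V_0$, we have $\Gamma(h,0)\in H$ and $d\Psi(\Gamma(h,0))=J(\theta)h$. For almost every $\theta$, these images form a subspace of the range of $J(\theta)$ of dimension $\dim V_0$.

Suppose that $V_0$ contains some $h\ne0$. The scales are algebraically independent, so there is a derivation $\partial$ of the field $\mathbb R$ with $\partial\gamma_1=1$ and $\partial\gamma_k=0$ for $k\ge2$. To construct it, extend the scales to a transcendence basis, and extend the partial derivative in $\gamma_1$ to the algebraic extension $\mathbb R$.

Since $H$ is defined by rational equations, applying $\partial$ coordinatewise preserves $H$. So $H$ contains

$$
\partial\big(\Gamma(h,0)\big)=\big((h,0),0,\dots,0\big)+\Gamma(\partial h,0).
$$

The image of this vector under $d\Psi$ is $(D(\gamma_1\theta)h,0,\dots,0)+J(\theta)\,\partial h$. By Lemma A.3, for almost every $\theta$ this lies outside the range of $J(\theta)$. Thus $\dim d\Psi(H)\ge\dim V_0+1$, contradicting (7). ∎

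**Lemma A.5.** *Let $\psi:\mathcal F\to\mathcal F'$ be affine, with $R(\gamma_1\psi(\theta))=R(\gamma_1\theta)$ on a non-empty open set. Then $\psi(\theta)$ and $\theta$ are the same polynomial for every $\theta$.*

*Proof.* By analyticity the identity holds on all of $\mathcal F$. For $\omega\in\{\pm1\}^p$, let $\lambda_\omega(\theta)$ be the value of $\psi(\theta)$ at $\omega$. This is an affine function of $\theta$. Since $2\sigma(u)-1=\tanh(u/2)$,

$$
\sum_{x\in\Omega}P(x)t(x)\tanh\frac{\gamma_1\,\theta\cdot\phi(x)}2
=\sum_\omega\Pr(X=\omega)\,t(\omega_S)\tanh\frac{\gamma_1\lambda_\omega(\theta)}2 .
$$

The linear forms $\theta\mapsto\theta\cdot\phi(x)$ are non-constant. No two are equal up to sign, because $\phi(x)$ begins with $(1,x)$. Let $C_x^\pm$ be the set of $\omega$ for which $\lambda_\omega(\theta)\equiv\pm\,\theta\cdot\phi(x)$. All these sets are pairwise disjoint. Independence of sigmoids lets us compare coefficients:

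$$
P(x)\,t(x)=\mathbb E\big[t(X_S)\,(\mathbf 1_{C_x^+}-\mathbf 1_{C_x^-})(X)\big]\qquad(x\in\Omega).
$$

Summing the first coordinate over $x$ gives $1=\Pr(X\in\bigcup_xC_x^+)-\Pr(X\in\bigcup_xC_x^-)$. So the sets $C_x^-$ are empty, and the sets $C_x^+$ partition the cube.

The remaining coordinates now say that $\mathbb E[X_S\mid X\in C_x^+]=x$. Since $x$ is an extreme point of $[-1,1]^S$, every $\omega\in C_x^+$ has $\omega_S=x$. Hence $\lambda_\omega(\theta)=\theta(\omega_S)$ for all $\omega$. ∎

**Proof of Theorem 5.1.** There are finitely many spaces $\mathcal F'$, so in parts 1 and 2 we may treat them one at a time.

*Case $N<Kd$.* Consider the set of $\theta\in\mathcal F$ for which some different polynomial $\theta'\in\mathcal F'$ has $\Phi(\theta')=\Phi(\theta)$. This set is definable. If it is not null, it contains a ball on which $\theta'=\psi(\theta)$ can be chosen analytically. Lemma A.4 shows that $\psi$ is affine. Lemma A.5 then shows that $\psi(\theta)=\theta$, a contradiction.

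*Case $N=Kd$.* By Sard's theorem, the critical values of $\Phi|_{\mathcal F'}$ form a null subset of $\mathbb R^{Kd}$. By Lemma A.3, $\Phi|_{\mathcal F}$ is a local diffeomorphism off a null set. So the preimage in $\mathcal F$ of those critical values is null. For every other $\theta$, the fibre of $\Phi|_{\mathcal F'}$ over $\Phi(\theta)$ is discrete and definable, hence finite.

*Case $N>Kd$.* The analytic matrix $J$ attains its maximal rank on an open set of full measure, and that rank is less than $N$. By the constant rank theorem, the fibre of $\Phi|_{\mathcal F}$ through each point of this set contains a curve.

For the last assertion, keep only $(K-1)d$ of the interactions, obtaining a subspace $\mathcal F_0\subsetneq\mathcal F$ of dimension $Kd$. By Lemma A.3 applied to $\mathcal F_0$, the set $\Phi(\mathcal F_0)$ contains a neighbourhood of $\Phi(\theta_0)$ for some $\theta_0\in\mathcal F_0$. Every $f\in\mathcal F\setminus\mathcal F_0$ near $\theta_0$ therefore has the marginals of a member of $\mathcal F_0$. ∎

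**Proof of Corollary 5.2.** For a given scale vector, the set of $f$ violating the first conclusion is definable. So it is non-null exactly when it has non-empty interior. The set of scale vectors for which this happens is itself definable. It contains no algebraically independent vector, so it is null and nowhere dense.

This set is invariant under $\gamma\mapsto\lambda\gamma$ for $\lambda>0$, because we may replace $f$ by $f/\lambda$. For $K=2$, the bad ratios thus form a null definable subset of $\mathbb R$, which is finite. ∎

### A.2 Proof of Theorem 6.1

For $i\in S$, the correlation $\rho_i(\gamma_1)$ is analytic in $f$ and non-zero at $f=x_i$. Outside a null set we may therefore assume that:

- all coefficients of $f$, and all $\rho_i(\gamma_1)$ with $i\in S$, are non-zero;
- $J(f)$ is injective;
- the first conclusion of Theorem 5.1 holds among polynomials in the variables of $S$.

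None of these conditions involves $p$.

Each empirical marginal averages variables lying in an interval of length two. By Hoeffding's inequality, with probability at least $1-\delta$, all $K(p+1)$ of them have error at most $\tau$. Assume this event. If $2\tau<\min_{i\in S}|\rho_i(\gamma_1)|$, then $\hat S=S$.

Round the coefficients of $f$ towards zero on the grid. This changes $f$ by at most $2^r\eta$ pointwise. Since $\sigma$ is $\frac14$-Lipschitz, it changes each marginal by at most $\tau$. The rounded polynomial is thus a candidate with at most $N$ monomials. So the output $\hat f$ has at most $N$ monomials, and its marginals are within $3\tau$ of those of $f$.

The polynomials on $S$ with at most $N$ monomials and coefficients in $[-b,b]$ form a compact set. On this set the marginals are continuous, and only $f$ has the marginals of $f$. Hence all possible outputs converge uniformly to $f$ as $\tau\to0$. For small $\tau$, the output therefore contains all $N$ monomials of $f$, and so no others.

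Finally, injectivity of $J(f)$ gives $\|\hat f-f\|\le C'\|\Phi(\hat f)-\Phi(f)\|$ for $\hat f\in\mathcal F$ near $f$. The right side is $O(\tau)$. ∎

### A.3 Proof of Theorem 6.2

Constants in this proof depend only on $\Delta$ and the feature law.

As a polynomial in $X_i$, the power $f^k$ has degree at most $k$. Its coefficients are independent of $X_i$, and the coefficient of $X_i^k$ is $(\alpha_i+Z_i)^k$. Hence $\mathbb E[f^kh_j(X_i)]$ vanishes for $k\le2j$ and equals $M_{ij}$ for $k=2j+1$. Since $|f|\le N$ and all derivatives of $\sigma$ are bounded, Taylor's theorem and (2) give

$$
\frac{\mathbb E[Yh_j(X_i)]}{a_j\gamma^{2j+1}}=M_{ij}+O(\gamma^2N^{2\Delta+3}).
$$

By Hoeffding's inequality, with probability at least $1-\delta$, all the errors $|\hat M_{ij}-M_{ij}|$ are at most

$$
\zeta=O\Big(\gamma^2N^{2\Delta+3}+\gamma^{-2\Delta-1}\sqrt{\log(2p/\delta)/n}\Big).
$$

By the choice of $c_0$ and $C$, we can ensure that $\zeta\le c_1\varepsilon^{2\Delta+1}$ for any prescribed constant $c_1>0$. In particular $\hat S=S$.

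Let $i\in S$. By (3), the ratios $M_{ij}/\alpha_i$ are bounded by a constant, so their estimates have error $O(\zeta/\varepsilon)$. The middle system in (3) is triangular, with diagonal entries $2j+1$. The coefficients of $P_i$ are therefore fixed polynomials in $\alpha_i$ and these ratios. So they are estimated with error $O(c_1\varepsilon^{2\Delta})$.

Both $P_i$ and $\hat P_i$ are monic of degree $\Delta$ with bounded roots. At a root of either one, the other has absolute value $O(c_1\varepsilon^{2\Delta})$. For small $c_1$, every root of either polynomial is therefore within $\varepsilon^2/16$ of a root of the other. The same holds, with $\varepsilon^2/8$, for the computed roots.

The numbers $\beta_e^2$, $e\in Q$, are at least $\varepsilon^2$ away from each other and from zero. If $\{i,k\}\in Q$, both $\hat P_i$ and $\hat P_k$ have a computed root within $\varepsilon^2/8$ of $\beta_{ik}^2$, so the pair is joined.

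Conversely, suppose that $i$ and $k$ are joined. Then $P_i$ has a non-zero root $\beta_e^2$, with $i\in e$, within $\varepsilon^2/2$ of a root of $P_k$. By separation the two roots coincide and come from the same edge. Hence $e=\{i,k\}$. ∎

### A.4 Proof of Theorem 6.3

For $w\in\mathbb R^Q$ with $\|w\|_1=1/2$, put

$$
f_w=\ell+\sum_{\{i,j\}\in Q}\max(w_{ij},0)\,x_ix_j ,
$$

so that $|f_w|\le1$. The map

$$
w\mapsto\Big(\mathbb E\big[(f_w^{2j+1}-f_{-w}^{2j+1})\,t(X_S)\big]\Big)_{0\le j<q}
$$

is continuous and odd. It sends an $(m-1)$-dimensional sphere to $\mathbb R^{q(r+1)}$, and $q(r+1)\le m-1$. By the Borsuk–Ulam theorem it has a zero $w$.

Take $f=f_w$ and $f'=f_{-w}$. Their interaction sets are disjoint, and some $|w_{ij}|$ is at least $1/(2m)$. For $\gamma\le1$, the first $q$ odd terms of (2) cancel, so

$$
\|R(\gamma f)-R(\gamma f')\|_\infty\le2\sum_{j\ge q}|a_j|\le\pi^{-2q}.
$$

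For $i\notin S$ we have $\mathbb E[YX_i]=\mu_i\mathbb E[Y]$ under both models. So for every $i$, each of the four entries of the table of $(X_i,Y)$ differs by at most $\pi^{-2q}$ between the models. The total variation distance is therefore at most $2\pi^{-2q}$.

Coupling the two experiments one example at a time shows that an adaptive learner with $n$ examples has advantage at most $2n\pi^{-2q}$. ∎
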